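# Approximation Algorithms and Lower Bounds for Multiple Strip Packing with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Multiple Strip Packing when each of the $n$ rectangles has its own release time and deadline. Given an instance that fits into $k$ strips, the task is to find a packing into $k$ strips after all heights have been divided by a factor $s$, the speed. For a common time window, speed 2 is achievable in polynomial time for every $k$. We show that for arbitrary windows the answer depends strongly on $k$. Speed $\mathcal{O}(n^{1/(k-1)})$ is achievable in polynomial time for $k\ge2$. Speed $\frac14n^{(1-\varepsilon)/(k+4)}$ is not, for binary encoded input, unless $\mathcal{P}=\mathcal{NP}$. Under this assumption the threshold for constant speed therefore lies at $k=\Theta(\log n)$. For fixed $k$, the Exponential Time Hypothesis excludes constant speed in polynomial time even with only two widths. For a single width we achieve constant speed in polynomial time for every $k$.

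**Key words:** strip packing, parallel jobs, deadlines, speed augmentation, hardness of approximation

## 1 Introduction

In Multiple Strip Packing (MSP), rectangles are packed without overlap or rotation into $k$ strips of width one. The strips model the clusters of a computer grid, the rectangles model parallel jobs, and the vertical axis is time. Jobs in a grid are submitted and due at different times, which leads to *Multiple Strip Packing with Time Windows* (MSPW). An instance consists of $k$ and a list $L$ of $n$ rectangles. Rectangle $j$ has a rational width $w_j\in(0,1]$, a positive integral height $h_j$, and a window $I_j$ with nonnegative integral endpoints. Intervals are half-open, numbers are encoded in binary, and logarithms have base two.

In a *packing with speed $s$*, rectangle $j$ has height $h_j/s$, and its projection to the time axis, called its *extent*, lies in $I_j$. An instance is *feasible* if it has a packing with speed 1. An algorithm *has speed $s$* if it finds a packing with speed $s$ for every feasible instance. When all windows coincide, an algorithm for MSP with absolute ratio $s$ has speed $s$. Speed thus extends the absolute ratio to time windows.

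A related problem is the scheduling of parallel jobs on processors that need not be consecutive. A *schedule* gives each rectangle a strip and an extent in its window, so that the total width in each strip is at most one at all times. Our algorithms only need a schedule with speed 1 to exist, and our lower bounds also apply to algorithms that output schedules. All results therefore hold for both problems.

**Known Results.** Bougeret et al. [3] gave a 2-approximation for MSP, which matches the lower bound of Zhuk [15]. They also gave an asymptotic scheme whose additive term improves when $k$ is large. Jansen and Rau [10] obtained ratio 2 in linear time for $k\ge3$. For parallel jobs with release times but no deadlines, Schwiegelshohn et al. [14] approximated the makespan within a factor 5.

Time windows have mainly been studied for sequential jobs, that is, for $w_j=1$. For one machine, Bansal et al. [2] gave polynomial-time algorithms with constant speed for several objectives, including total tardiness. For any number of machines, Im et al. [8] achieved speed $2+\varepsilon$ in quasi-polynomial time. Minimizing the number of machines at speed 1 is treated in [4, 6, 13]. Superconstant lower bounds are known for the discrete variant, where a job comes with an arbitrary list of intervals [5, 8]. They do not apply to a single window per job. For jobs with widths and windows on one resource, Armbruster et al. [1] showed that maximizing the profit is APX-hard, and gave a quasi-polynomial $(2+\varepsilon)$-approximation with slightly enlarged capacities.

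**Our Results.** Assuming $\mathcal{P}\neq\mathcal{NP}$, we show that the best speed achievable for MSPW in polynomial time is $n^{\Theta(1/k)}$, up to a constant factor.

- Speed $2n$ is achievable for $k=1$, and speed $440\,n^{1/(k-1)}$ for $k\ge2$ (Lemma 1, Theorem 2).
- For every $\varepsilon>0$, speed $\frac14n^{(1-\varepsilon)/(k+4)}$ is not achievable unless $\mathcal{P}=\mathcal{NP}$ (Theorem 3).

The lower bound is our main result. It separates parallel jobs from sequential jobs by a polynomial factor, already on one cluster. At this speed it also excludes every finite ratio for total tardiness. The two exponents agree asymptotically in $k$. We do not determine the exact exponent for fixed $k$.

We then ask how many different widths make constant speed impossible. Under the Exponential Time Hypothesis (ETH), two widths suffice for every fixed $k$, even with deadlines at most $2n$ (Theorem 4). For one width we achieve constant speed in polynomial time for every $k$ (Theorem 7). Compared with [8], the running time becomes polynomial, at the price of a much larger constant. As a consequence, arbitrary widths can be packed with constant speed into $\mathcal{O}(k\log\log n)$ strips.

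**Organisation of the Paper.** Section 2 contains the algorithms for arbitrary widths. In Section 3 we prove the lower bound, first for one strip and then for any number of strips. Section 4 treats instances with two widths and with one width.

## 2 Algorithms for arbitrary widths

### 2.1 One strip

**Lemma 1.** *There is a polynomial-time algorithm with speed $2n$ that uses one strip.*

*Proof.* We choose pairwise disjoint extents in order of non-decreasing height. When $j$ is considered, the earlier extents have total length less than $h_j/2$. The free part of $I_j$ is therefore longer than $h_j/2$, and it consists of at most $n$ intervals. One of them has length at least $h_j/(2n)$. ∎

### 2.2 Two or more strips

We say that $L$ has *load at most $k$* if there are extents of lengths $h_j$ in the windows such that the total width at each time is at most $k$. Feasible instances have this property, and it is all we assume here. We may suppose $2\le k<n$. The method is randomized rounding [13], derandomized by conditional expectations as in [12], followed by First Fit.

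**Rounding.** An interval is *dyadic* if it has the form $[z2^e,(z+1)2^e)$ with $z,e\in\mathbb{Z}$. Two dyadic intervals are nested or disjoint. As in [2], we use speed to align the jobs. Let $q_j$ be the power of two with $h_j/4<q_j\le h_j/2$. Every interval of length $h_j$ contains a dyadic interval of length $q_j$.

Let $\theta$ be the power of two with $55\,n^{1/(k-1)}\le\theta<110\,n^{1/(k-1)}$. Since $\exp(4)<55$, we have $\theta^{k-1}>n\exp(2k)$. The *slots* of $j$ are the dyadic intervals of length $\ell_j:=q_j/\theta$ in $I_j$. We shrink $I_j$ to the union of its slots and number the rectangles so that $\ell_1\ge\dots\ge\ell_n$.

**Fractional Packing.** Let $T$ be a power of two that bounds all deadlines. A *leaf* is a maximal dyadic interval in $[0,T)$ with no endpoint of a window in its interior. There are $\mathcal{O}(n\log(\theta T))$ leaves. The *regions* of $j$ are the maximal sets among its slots and the leaves in $I_j$. They partition $I_j$, and each is both a union of slots and a union of leaves. We use a variable $x_{j,v}\ge0$ for each region $v$ of $j$, with constraints

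$$\sum_v x_{j,v}=1\ \text{ for all } j,\qquad \sum_j\sum_{v\supseteq F}w_jx_{j,v}\frac{\ell_j}{|v|}\le\frac k\theta\ \text{ for all leaves }F.\tag{1}$$

**Lemma 2.** *The linear program (1) has a solution.*

*Proof.* Take extents of load at most $k$ and a dyadic interval of length $q_j$ in each. Let $u_j$ be uniformly random among the $\theta$ slots in that interval. Then $\sum_jw_j\Pr[t\in u_j]\le k/\theta$ for all $t$. Put $x_{j,v}:=\Pr[u_j\subseteq v]$ and average this inequality over $t\in F$. ∎

**Integral Packing.** Let $g_j:=\min\{1,2w_j\}$. For chosen slots $u_1,\dots,u_n$ let $P_j:=\{i<j \mid u_i\supseteq u_j\}$.

**Lemma 3.** *In polynomial time we can choose slots such that $\sum_{i\in P_j}g_i<k-1$ for all $j$.*

*Proof.* Independently for each $j$, draw a region according to a solution of (1), and a uniformly random slot $u_j$ in it. The functions $f_j(t):=\Pr[t\in u_j]$ satisfy $\sum_jg_jf_j(t)\le2k/\theta$. For $Z:=\sum_j\prod_{i\in P_j}(1+(\theta-1)g_i)$ we get

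$$\mathbb{E}[Z]=\sum_j\frac1{\ell_j}\int f_j(t)\prod_{i<j}\bigl(1+(\theta-1)g_if_i(t)\bigr)\,dt\le n\exp(2k)<\theta^{k-1}.$$

We fix the slots one by one without increasing this expression. Fixing $u_i$ replaces $f_i$ by the indicator function of $u_i$. The expression then equals a constant plus $\int_{u_i}\psi$, where the step function $\psi$ changes only at endpoints of leaves and of slots fixed before. To minimize it, we try the slots that contain such an endpoint and one slot inside each step.

In the end $Z<\theta^{k-1}$. The claim follows from $\theta^g\le1+(\theta-1)g$ for $g\in[0,1]$. ∎

**Algorithm 1**

1. Solve (1) and choose slots by Lemma 3.
2. For $j=1,\dots,n$, take the first strip in which the rectangles of $P_j$ have total width at most $1-w_j$. Place $j$ directly to their right, within the slot $u_j$.

**Theorem 2.** *If $k\ge2$ and $L$ has load at most $k$, then Algorithm 1 finds in polynomial time a packing into $k$ strips with speed $440\,n^{1/(k-1)}$.*

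*Proof.* At speed $4\theta$ each rectangle fits into its slot. The earlier rectangles whose slots meet $u_j$ are exactly those in $P_j$, and $P_i=\{i'\in P_j\mid i'<i\}$ for $i\in P_j$. Hence the rectangles of $P_j$ are left-justified and distributed over the strips as by First Fit for bin packing. In particular, at most one nonempty strip is at most half full.

If $j$ fitted nowhere, all $k$ strips would be nonempty, so $k-1$ of them would be more than half full. Each of these contributes at least 1 to $\sum_{i\in P_j}g_i$. This contradicts Lemma 3. ∎

## 3 A polynomial lower bound for MSPW

### 3.1 One strip

Let $s\ge1$ be an integer. Let $\varphi$ be a formula with $\nu$ variables and $\mu$ clauses of three literals each, and write $|\varphi|:=\nu+\mu$. We construct an instance that is feasible if $\varphi$ is satisfiable, and has no schedule with speed $s$ otherwise.

At speed $s$, a rectangle occupies only a small part of the place intended for it, and we cannot control which part. To keep it out of an interval, we therefore spread many shorter rectangles over that interval. The displaced rectangles in turn block an interval on the next larger scale. In this way we build a network that combines all possible positions of a rectangle into one truth value.

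Throughout, $S:=2s$ and $K:=1+S+S^2$.

**The Network.** There are $M:=2S\nu+3\mu$ indices. Each variable has two adjacent *blocks* of $S$ consecutive indices, one for each of its literals. Each clause has three consecutive *output* indices, one for each of its literals. The nodes of the network are the *registers* $(t,i)$ with $1\le t\le D+1$ and $1\le i\le M$, where $D:=\lceil\log S\rceil+3\mu$. A link $i\to i'$ of *stage* $t\in\{1,\dots,D\}$ leads from $(t,i)$ to $(t+1,i')$. There are two kinds of links.

- Every stage has a *short* link $i\to i$ for each $i$.
- A stage $t\le\lceil\log S\rceil$ has a *long* link $i\to i-2^{t-1}$ whenever both indices lie in the same block. Each of the other $3\mu$ stages serves one output index. It has a single long link, from the first index of the block of the corresponding literal to that output index.

Links of the same stage and kind have distinct tails and distinct heads, and they preserve the order of the indices. For $i$ in a block and an output index $o$, there is a path from $(1,i)$ to $(D+1,o)$ if and only if $i$ and $o$ belong to the same literal.

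**The Time Axis.** We divide time, from bottom to top, into *zones* $0,1,\dots,D+1$. Zone $t\ge1$ consists of the registers $(t,i)$, in increasing order of $i$ for odd $t$ and in decreasing order for even $t$. Each register consists of $K$ *pieces*, and each piece of $K$ *cells* of height $K^{t-1}$.

The $K$ parts of a register or of a piece follow the same pattern. The lowest part is spare, the next $S$ form the *short section*, and the last $S^2$ form the *long section*. The *units* of stage $t$ are the pieces of zone $t$ and the cells of zone $t+1$. All of them have height $K^t$.

Zone 0 consists of cells of height 1. The units of stage 0 are the cells of zones 0 and 1.

**The Rectangles.** A *carrier* has two intervals of its own height, a *source* and a *target*. Its window runs from the bottom of the source to the top of the target.

- A short link $i\to i'$ of stage $t$ has $K$ short carriers of height $SK^t$, one for each piece of $(t+1,i')$. The target is the short section of that piece. The common source is the short section of $(t,i)$. A long link has $K$ long carriers of height $S^2K^t$, defined in the same way with long sections.
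- Stage 0 has one short carrier of height $S$ for each piece of each register $(1,i)$ with $i$ in a block. Its target is the short section of that piece. These carriers have disjoint sources, which fill zone 0 in the reverse order of the targets. The $K$ consecutive sources belonging to $(1,i)$ form the register $(0,i)$.
- Each variable has a *selector*. Its window consists of the $2S$ registers $(0,i)$ of its two blocks, and its height is half of that window.
- Each clause has a *tester* of height $SK^{D+1}$. Its window consists of its three output registers in zone $D+1$.

A carrier *owns* its source and its target. A tester owns the short sections of its three registers. An owned interval is a *hole*. Distinct holes are disjoint, except that a target may lie inside a source of the next stage or inside a hole of a tester.

We order the carriers by stage, within a stage short before long, and within a kind by decreasing deadline. The testers and selectors come last. The $r$-th rectangle in this order gets width $2^{-r}$. Thus each is wider than all later ones together.

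The *room* of a cell is the total width of the owners of the smallest hole containing it, or 0 if there is no such hole. Finally, each cell $c$ gets a *pin*, which is a rectangle of width $1-\mathrm{room}(c)$, height $|c|$ and window $c$.

The instance has $\mathcal{O}(DMK^2)=\mathcal{O}(s^5\log(2s)\,|\varphi|^2)$ rectangles. It can be written down in time polynomial in $s$ and $|\varphi|$.

**Lemma 4.** *If $\varphi$ is satisfiable, then the instance is feasible.*

*Proof.* Fix a satisfying assignment. Call $(0,i)$ and $(1,i)$ *active* if $i$ lies in the block of a false literal. Every register reachable from an active one is also active. Place each selector on the block of its false literal. Place a carrier on its target if its source lies in an active register, and on its source otherwise. Place each tester on its hole in the output register of a true literal. This register is not active.

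A register with an occupied target is active, so its sources and tester holes are not occupied. Hence the rectangles over a cell, apart from the pin, are either one selector or owners of one hole $H$, all with extent $H$. If $H$ is the smallest hole containing the cell, their total width is at most the room. In the other cases the room is at least the width of an earlier carrier, which again suffices. We put the pins at the right border and the other rectangles side by side at the left border. ∎

Now fix a schedule with speed $s$. A rectangle other than a pin *covers* an interval if its extent contains that interval. Every pin runs at some time in its cell, so

$$\text{the rectangles covering a cell } c \text{ have total width at most } \mathrm{room}(c).\tag{2}$$

**Lemma 5.** *Every carrier covers a unit of its source or of its target.*

*Proof.* Let $j$ be a carrier of stage $t$. If $j$ is short, its extent is two units long, so it covers a unit $u$. If $j$ is long, it covers $2S-1\ge S+1$ consecutive units. In this case we choose $u$ among them outside all holes of short carriers of stage $t$. This is possible because those holes have $S$ units each and are not adjacent.

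Let $c$ be the lowest cell of $u$. It lies in no target of stage $t-1$, since the lowest cell of a piece is spare. By (2) we have $\mathrm{room}(c)\ge w_j$. So the smallest hole $H$ containing $c$ has an owner $j'$ that equals or precedes $j$. Then $j'$ belongs to stage $t$, and $u\subseteq H$. Moreover $j'$ is of the same kind as $j$. For short $j$ this follows from the order, and for long $j$ from the choice of $u$.

If $j'=j$ we are done. Otherwise $j'$ has a later deadline, so its target lies above $I_j$. Links of one kind preserve the order and consecutive zones have opposite directions, so the source of $j'$ is the source of $j$ or lies below $I_j$. In stage 0 the same holds by construction. Since $u\subseteq H\cap I_j$, the hole $H$ is the source of $j$. ∎

**Lemma 6.** *If the instance has a schedule with speed $s$, then $\varphi$ is satisfiable.*

*Proof.* Call a cell *full* if it lies in the target of a carrier that covers it. A target has only one owner, so by (2) no other rectangle covers a full cell. Call a register in a zone $t\ge1$ *blocked* if each of its pieces contains a full cell.

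Suppose that $(t,i)$ is blocked and $i\to i'$ is a link of stage $t$. No carrier of this link covers a unit of its source. By Lemma 5 each of them covers a cell of its target, so $(t+1,i')$ is blocked.

The extent of a selector is two registers long. For each selector choose a register $(0,i)$ that it covers, and declare the literal of $i$ false. This defines an assignment. The room of a cell in $(0,i)$ is the width of the one carrier that owns its source. By (2) this carrier cannot cover the cell together with the selector. Lemma 5 shows that $(1,i)$ is blocked.

Consequently, in zone $D+1$ all output registers of false literals are blocked. The extent of a tester is two pieces long, so the tester covers a piece of one of its registers. That register is not blocked, and its literal is true. ∎

### 3.2 An arbitrary number of strips

**Lemma 7.** *From a list $L$ of $n$ rectangles and an integer $s\ge1$ we can construct a list $L'$ of $2sn+1$ rectangles with the following properties. If $L$ is feasible for $k$ strips, then $L'$ is feasible for $k+1$ strips. If $L'$ has a schedule with speed $s$ on $k+1$ strips, then $L$ has one on $k$ strips.*

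*Proof.* Let $T$ be the largest deadline in $L$. Take $2s$ copies of $L$, shifted by $0,T,\dots,(2s-1)T$. Add a rectangle of width 1, height $2sT$ and window $[0,2sT)$. For the first property we give it a strip of its own. At speed $s$ its extent has length $2T$, so it fills one strip during the whole time span of some copy. That copy is scheduled on the other $k$ strips. ∎

**Theorem 3.** *Let $\varepsilon>0$, and let $k=k(n)\ge1$ be computable in time polynomial in $n$. Unless $\mathcal{P}=\mathcal{NP}$, no polynomial-time algorithm has speed $\frac14n^{(1-\varepsilon)/(k+4)}$ on the instances with $n$ rectangles and $k(n)$ strips for all large $n$. This also holds for algorithms that output schedules.*

*Proof.* Suppose there is such an algorithm. Given a large formula $\varphi$, put $n:=|\varphi|^{\lceil3/\varepsilon\rceil}$ and $x:=\frac14n^{(1-\varepsilon)/(k+4)}$. We have $x\ge1$, because a rectangle with $h_j=|I_j|$ cannot be packed at a lower speed. Let $s:=\lceil x\rceil\le2x$.

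Apply Lemma 7 to the instance of Section 3.1 a total of $k-1$ times. The number of rectangles becomes

$$\mathcal{O}\bigl((2s)^{k+4}\log(2s)\,|\varphi|^2\bigr)=\mathcal{O}\bigl(n^{1-\varepsilon/3}\log n\bigr),$$

which is at most $n$. We fill up to exactly $n$ rectangles by unit squares with new, disjoint windows. If $\varphi$ is satisfiable, the instance is feasible, and the algorithm yields a schedule with speed $s$. Otherwise no such schedule exists. Running the algorithm up to its time bound and checking its output decides 3-SAT. ∎

Theorems 2 and 3 together locate the threshold for constant speed.

**Corollary 1.** *Let $k(n)$ be as in Theorem 3. If $k(n)=\Omega(\log n)$, then constant speed is achievable in polynomial time. If $k(n)=o(\log n)$, it is not, unless $\mathcal{P}=\mathcal{NP}$.*

## 4 Instances with few widths

### 4.1 Two widths

The construction above uses many widths and exponentially large numbers. We now use only the widths $1/2$ and $1$, which corresponds to clusters of two processors. By the sparsification lemma [9] and the usual splitting of variables, ETH implies that 3-SAT with $N$ variables has no $2^{o(N)}$-time algorithm, even if each variable occurs at most three times and at most once per clause. Here clauses have at most three literals.

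For a linear order of the variables, the *span* of a clause consists of all variables from its first to its last. The grouping step in the next proof is in the spirit of [7].

**Lemma 8.** *Such a formula can be transformed in polynomial time into an equisatisfiable 3-CNF formula of size $\mathcal{O}(N)$, with an order of its variables and a label in $\mathbb{Z}^2$ for each clause. The labels have absolute values $\mathcal{O}(\sqrt N)$. If a clause $C'\ne C$ has a variable in the span of $C$, then its label is smaller than that of $C$ in at least one coordinate.*

*Proof.* Colour the variables greedily with seven colours so that variables in a common clause differ. Split the colour classes into at most $\sqrt N+7$ *rows* of at most $\lceil\sqrt N\rceil$ variables. Two clauses conflict if they contain variables of the same row. A clause has at most $9\lceil\sqrt N\rceil$ conflicts, so we can greedily divide the clauses into at most $p:=9\lceil\sqrt N\rceil+7$ conflict-free *columns*. An occurrence $o$ of a variable in a clause is now determined by its row and column $(a,b)\in\{1,\dots,p\}^2$.

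Introduce variables $y_o,z_o$ and the following clauses:

- a *wire* $\neg z_o\vee y_o$ for each $o$,
- a *local* clause $\neg y_o\vee\neg y_{o'}$ for any two opposite occurrences of a variable,
- a *local* clause $\bigvee_{o\in C}z_o$ for each original clause $C$.

This formula is satisfiable exactly if one can select an occurrence in every original clause without selecting opposite literals. So it is equisatisfiable with the given one.

List first the $y_o$ in decreasing lexicographic order of $(a,b)$, and then the $z_o$ in increasing lexicographic order of $(b,a)$. The wire of $o$ gets the label $(a,b)$. The span of a local clause lies within one row of $y$-variables or one column of $z$-variables. Each row or column has at most $p$ local clauses, and the $i$-th gets the label $(p+i,1-i)$.

Let $C'\neq C$ have a variable in the span of $C$. If both are wires, the label of $C'$ is smaller in one of the two lexicographic orders, and hence in some coordinate. If exactly one is a wire, the wire has the smaller first coordinate and the local clause has the smaller second coordinate. If both are local, they belong to the same row or column, and again each label is smaller in one coordinate. ∎

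**Theorem 4.** *Assume ETH and fix integers $k,s\ge1$. No algorithm with speed $s$ for $k$ strips runs in time $n^{o(\log n/(\log\log n)^2)}$. This holds even if all widths are $1/2$ or $1$, all deadlines are at most $2n$, and the output may be a schedule.*

*Proof.* By the construction of Lemma 7 it suffices to treat $k=1$. Take the formula of Lemma 8 and let $S:=2s$. Each variable gets a zone of the time axis, in the given order. A zone has one half for each literal, and each half has $S$ pieces. Each variable has a selector of width $1/2$, whose window is the zone and whose height is half of it.

A *constraint* $\gamma$ consists of a clause and, for each of its literals, one piece in the half of that literal. If the clause has label $(a,b)$, its $i$-th constraint, $1\le i\le S^3$, gets

$$\alpha_\gamma:=S^3a+i,\qquad\beta_\gamma:=S^3b-i+B.$$

Here $B=\mathcal{O}(\sqrt N)$ is chosen so that $\beta_\gamma\ge\alpha_\gamma\ge1$ for all $\gamma$. Let $I_\gamma$ be the union of the zones in the span of the clause. By Lemma 8,

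$$\text{if }\gamma'\ne\gamma\text{ has a piece in }I_\gamma,\text{ then }\alpha_{\gamma'}<\alpha_\gamma\text{ or }\beta_{\gamma'}<\beta_\gamma.\tag{3}$$

Let $G$ be the number of constraints and $\Lambda:=10sG$. Constraint $\gamma$ has $\Lambda^{\beta_\gamma-\alpha_\gamma}$ rectangles of width 1, height $\Lambda^{\alpha_\gamma}$ and window $I_\gamma$. In each of its pieces we reserve equally many holes of that height, with integral endpoints. An *enlarged hole* includes one more unit of time at each end. Pieces of height $3G\Lambda^{\max_\gamma\beta_\gamma}$ can hold all their enlarged holes disjointly. Every integral unit interval outside the holes is the window of a pin of width $1/2$ and height 1.

Pins fill at least two thirds of the time, so all deadlines are at most $2n$. Also $\log n=\mathcal{O}(\sqrt N\log N)$.

Given a satisfying assignment, place each selector beside the pins on the half of its false literal. Place the rectangles of each constraint into its holes in the piece of a true literal. This is a packing with speed 1.

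Conversely, in a schedule with speed $s$ each selector covers a piece. Choose one such piece per selector and declare its literal false. If a clause is false, then all pieces of some constraint $\gamma$ are covered by selectors.

A rectangle of $\gamma$ has an extent of length $\Lambda^{\alpha_\gamma}/s>2$ that contains no window of a pin. So it lies in an enlarged hole, which must belong to some $\gamma'\ne\gamma$. This enlarged hole has length at most $3\Lambda^{\alpha_{\gamma'}}$, which forces $\alpha_{\gamma'}\ge\alpha_\gamma$. By (3) we get $\beta_{\gamma'}<\beta_\gamma$. All such enlarged holes together have length at most

$$9G\Lambda^{\beta_\gamma-1}<\Lambda^{\beta_\gamma}/s.$$

But the rectangles of $\gamma$ have disjoint extents of total length $\Lambda^{\beta_\gamma}/s$. Hence no clause is false.

An algorithm with the stated running time would therefore decide satisfiability in time $2^{o(N)}$. ∎

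### 4.2 One width

Let all rectangles have width $w$. The strips provide $m:=\min\{n,k\lfloor1/w\rfloor\}$ *lanes* of width $w$, and a schedule with speed 1 runs at most $m$ rectangles at a time. We compute, for every dyadic interval, a lower bound on the number of lanes needed inside it. Recursive bounds of this type go back to Chuzhoy et al. [4], and ranks similar to ours appear in [6]. The main step is Lemma 11, which lets us keep every rectangle in the lanes up to its rank at a constant loss in speed.

**Rounding.** In this section the slots of $j$ are the dyadic intervals of length $q_j$ in $I_j$. We shrink $I_j$ to their union, and write $u_j(t)$ for the slot containing $t\in I_j$. A schedule with speed 1 yields slots $u_j^*$ of which at most $m$ share a point.

The *halo* of $j$ is $I_j$ extended by $4|I_j|$ at both ends. After a shift by a large power of two, all halos lie in one dyadic interval $R$. We call $j$ *inner* to a dyadic interval $u\subseteq R$ if $u$ contains its halo. Let $J(u)$ be the set of these rectangles.

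We define the *depth* $\lambda(u)$ from small intervals to large ones. Let

$$N_j^c:=\{(i,t)\mid t\in I_j,\ \lambda(u_j(t))<i\le c\},$$

where $i$ denotes a lane. Such sets are measured by their total length over all lanes. For a set $Q$ of rectangles let $N^c(Q):=\bigcup_{j\in Q}N_j^c$ and $q(Q):=\sum_{j\in Q}q_j$.

If $J(u)=\emptyset$, then $\lambda(u):=0$. Otherwise $\lambda(u)$ is the least integer $c$ that is at least the depth of both halves of $u$ and satisfies

$$q(Q)\le|N^c(Q)|\quad\text{for all }Q\subseteq J(u).\tag{4}$$

Only polynomially many dyadic intervals have inner rectangles. Their endpoints and those of the windows cut time into polynomially many parts, on each of which every $N_j^c$ is constant. So (4) can be tested by a maximum flow computation.

**Lemma 9.** *We have $\lambda(R)\le m$.*

*Proof.* Let $\omega(u)$ be the largest number of slots $u_j^*$, $j\in J(u)$, that share a point. We show $\lambda(u)\le\omega(u)$ by induction. Order $J(u)$ by non-increasing $q_j$. Let $r_j$ count the rectangles up to and including $j$ whose slot contains $u_j^*$. None of them is inner to $u_j^*$, so $r_j+\omega(u_j^*)\le\omega(u)$.

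The lane $i_j:=\omega(u)-r_j+1$ therefore satisfies $\lambda(u_j^*)<i_j\le\omega(u)$. The sets $\{i_j\}\times u_j^*\subseteq N_j^{\omega(u)}$ are pairwise disjoint. Thus (4) holds for $c=\omega(u)$. By induction this value is also at least the depth of both halves. ∎

**Fractional Packing.** The *gaps* of lane $i$ are the maximal dyadic intervals in $R$ of depth less than $i$. They partition $R$. The *rank* $\kappa_j$ is the depth of the smallest dyadic interval to which $j$ is inner. So $j$ is inner to a gap of lane $i$ if and only if $\kappa_j<i$.

We say that $j$ *uses* a gap $u$ of lane $i$ if $\kappa_j\ge i$, $q_j\le|u|$ and $I_j\cap u\ne\emptyset$. The set $N_j:=N_j^{\kappa_j}$ is the union of the sets $\{i\}\times(I_j\cap u)$ over the gaps used by $j$. Put $N(Q):=\bigcup_{j\in Q}N_j$. A rectangle is not inner to a gap $u$ that it uses, and hence

$$I_j\cap u\text{ has distance at most }4|I_j\cap u|\text{ from an end of }u.\tag{5}$$

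Call a set of rectangles *linked* if the intersection graph of their windows is connected.

**Lemma 10.** *The list $L$ can be divided into 12 classes such that every linked subset of a class has a member $j$ with $|U|\le4|I_j|$, where $U$ is the union of the windows in the subset.*

*Proof.* Let $e_j:=\lfloor\log|I_j|\rfloor$ and $z_j:=\lfloor2^{-e_j}\min I_j\rfloor$. The class of $j$ is $(e_j\bmod3,\ z_j\bmod4)$. The window $I_j$ lies in the *frame* $[z_j2^{e_j},(z_j+3)2^{e_j})$.

We show by induction that $|U|\le4\cdot2^e$, where $e$ is the largest exponent in the subset. The members with smaller exponent form linked components, each of length at most $2^e/2$. Distinct frames of exponent $e$ in one class are at least $2^e$ apart, so no such component connects two of them. Hence all members of exponent $e$ share one frame, and every smaller component meets it. This gives $|U|\le3\cdot2^e+2^e$. ∎

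**Lemma 11.** *For all $Q\subseteq L$ we have $q(Q)\le600\,|N(Q)|$.*

*Proof.* It suffices to prove $q(Q)\le50|N(Q)|$ for $Q$ within one class. Join $j,j'\in Q$ by an edge if $N_j\cap N_{j'}\ne\emptyset$. Both sides are additive over the components of this graph, so we may assume that it is connected.

Let $c$ be the largest rank in $Q$. Each member is inner to a maximal dyadic interval of depth at most $c$. By connectivity this is the same interval for all members, and its depth is $c$. So (4) gives $q(Q)\le|N^c(Q)|$. We now compare $N^c(Q)$ with $N(Q)$ in one gap $u$ of a lane $i\le c$.

Let $A$ be the set of members of $Q$ that use this gap, and $B$ the set of members inner to it. Let $x$ be the largest value of $|I_j\cap u|$ for $j\in A$, or 0 if $A=\emptyset$. Within the gap, $N(Q)$ has length at least $x$, while $N^c(Q)$ is contained in the union of the windows of $A\cup B$. By (5), the windows of $A$ meet $u$ only within distance $5x$ of its ends.

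Let $B'$ be a maximal linked subset of $B$, and let $U$ be the union of its windows. A member of rank $c$ is not in $B$, so $B'\ne Q$. By connectivity there are $j'\in B'$, $j\in Q\setminus B'$ and a point $(i',t)\in N_j\cap N_{j'}$.

Since $B'$ is maximal, $j\notin B$. As $I_j$ meets $u$, it follows that $\kappa_j\ge i$. Moreover $\lambda(u_j(t))<i'\le\kappa_{j'}<i$, so $u_j(t)\subseteq u$. Hence $j\in A$, and the point $t\in U$ is within distance $5x$ of an end of $u$.

On the other hand, the member of $B'$ given by Lemma 10 has its halo in $u$. So $U$ has distance at least $|U|/4$ from both ends of $u$. Therefore $|U|\le20x$, and $U$ lies within distance $25x$ of an end. Altogether $N^c(Q)$ has length at most $50x$ in this gap. Summing over all gaps proves the claim. ∎

**Integral Packing.** We cut each gap $u$ at the distances $0.9^r|u|/2$, $r=0,1,2,\dots$, from both of its ends. The parts are the *shelves* of the gap. The shelf between the distances $0.9b$ and $b$ from an end has length $b/10$.

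**Lemma 12.** *If $j$ uses a gap $u$, then $W:=I_j\cap u$ contains a shelf $C$ such that $W$ lies within distance $20|C|$ of the end of $u$ on the side of $C$. In particular $q_j\le20|C|$.*

*Proof.* Suppose first that $W$ lies in one half of $u$, between the distances $\alpha<\beta$ from the end of that half. By (5) we have $\alpha\le0.8\beta$. Let $b$ be the largest cutting distance with $b\le\beta$. Then $0.9b>0.81\beta>\alpha$ and $\beta\le2b$, so the shelf between $0.9b$ and $b$ works.

Otherwise let $\alpha$ be the distance of $W$ from the nearer end. By (5) we have $\alpha\le8(|u|/2-\alpha)$, so $\alpha<0.9|u|/2$. The shelf next to the midpoint on that side works.

Finally, $W$ is a union of slots, so $q_j\le|W|\le20|C|$. ∎

For each gap used by $j$ we call this shelf *admissible* for $j$. There are polynomially many admissible shelves. We need the following rounding theorem.

**Theorem 5 (Lenstra, Shmoys and Tardos [11]).** *A fractional assignment of items to admissible bins can be turned in polynomial time into an integral one, such that the load of each bin grows by at most the size of its largest admissible item.*

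**Algorithm 6**

1. Compute the depths, the gaps and the admissible shelves.
2. Assign the sizes $q_j$ fractionally to admissible shelves, with load at most $12000|C|$ on each shelf $C$.
3. Round the assignment by Theorem 5.
4. Stack the rectangles assigned to each shelf within that shelf.

**Theorem 7.** *If all rectangles have the same width, then Algorithm 6 runs in polynomial time and has speed $50000$, for every $k$.*

*Proof.* For $Q\subseteq L$ let $\Gamma(Q)$ be the set of shelves admissible for some member of $Q$. Lemmas 11 and 12 give

$$q(Q)\le600\,|N(Q)|\le12000\sum_{C\in\Gamma(Q)}|C|.$$

By the max-flow min-cut theorem, Step 2 succeeds. After Step 3 each shelf $C$ has load at most $12020|C|$. Since $h_j<4q_j$, its stack fits into $C$ at speed $50000$. The shelves of a lane are disjoint, and each lies in the windows of its rectangles. By Lemma 9 only the lanes $1,\dots,m$ are used. ∎

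**Corollary 2.** *Every feasible instance with $k$ strips and arbitrary widths can be packed in polynomial time with speed $50000$ into $\mathcal{O}(k\log\log n)$ strips.*

*Proof.* Assume $n\ge2$, and let $B\ge0$ be the least integer with $2^Bk\ge1+\log n$. For $b=0,\dots,B-1$, round the widths in $(2^{-b-1},2^{-b}]$ up to $2^{-b}$. In a feasible packing at most $2^{b+1}k$ of these rectangles run at a time, so the rounded group is feasible for $2k$ strips. We pack it by Theorem 7.

For the remaining rectangles we divide $k$ further strips into $2^Bk$ strips of width $2^{-B}$. After scaling the widths by $2^B$, the load is at most $2^Bk$, and Theorem 2 gives speed $880$. In total we use $(2B+1)k$ strips. ∎
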